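# Splitting methods for systems of three-operator inclusions with nonmonotone continuous operators and a monotone sum

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone inclusion; Nonmonotone forward operator; Uniform continuity; Splitting method; Strong convergence

## Abstract

We study systems of three-operator inclusions in real Hilbert spaces. The first operator is continuous, the other two are maximal monotone, and the third is linearly composed. The weak convergence theorems of Dong (2024) require the first operator to be monotone. We assume instead that the sum of the three operators is monotone and has a zero, together with a standard qualification condition, and we give two fully split methods that converge strongly.

The first method is for a first operator that is Lipschitz continuous on bounded sets. After $K$ steps, its primal–dual residual is $O(K^{-1/2}\log^{10}K)$. If this operator is also monotone on the feasible set, another steplength gives $O(K^{-1}\log^{7}K)$. The second method is for uniform continuity on bounded sets, and its inner iteration counts depend on a bound for the modulus of continuity. For deterministic methods of linear-span type, we show that neither the qualification condition nor this dependence can be removed. Neither is needed for the problems treated by Dong, which are covered through their primal–dual form.

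## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. This article concerns the system

$$0\in F_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n.\tag{1}$$

Here $A_i:\mathcal H_i\rightrightarrows\mathcal H_i$ and $B:\mathcal G\rightrightarrows\mathcal G$ are maximal monotone, $F_i$ is single-valued and continuous, $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. As in [12], the same element of $B(\cdot)$ is used in every row. On $\mathcal H=\prod_i\mathcal H_i$, put $F=(F_i)_i$, $A=\prod_iA_i$ and $Qx=\sum_iQ_ix_i$. Then (1) reads

$$0\in S(x):=F(x)+M(x),\qquad M(x):=A(x)+Q^*B(Qx-q).\tag{2}$$

A method is *fully split* if it uses only values of $F_i$, $Q_i$, $Q_i^*$ and resolvents of $A_i$ and $B$.

Suppose first that $B$ vanishes. Tseng's method [24] is then based on the step

$$\bar x=(I+\alpha A)^{-1}(x-\alpha F(x)),\qquad x^+=\bar x-\alpha(F(\bar x)-F(x)),\tag{3}$$

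with $\alpha$ found by back-tracking. As noted in [3], its analysis uses the monotonicity of $F+A$ but not that of $F$.

When $B$ is present, the resolvent of $M$ is not available. The usual remedy is the primal–dual form

$$0\in\mathcal T(x,u):=\begin{pmatrix}F(x)+Q^*u\\ q-Qx\end{pmatrix}+\begin{pmatrix}A(x)\\ B^{-1}(u)\end{pmatrix}.\tag{4}$$

Motivated by projective splitting [17], Dong [12] proposed two fully split methods for (1). His Theorems 3.2 and 4.3 state weak convergence when every $F_i$ is monotone and is Lipschitz or uniformly continuous, respectively. Recently, Atenas, Briceño-Arias, Guerrero and Roldán [3] obtained weak convergence for a uniformly continuous $F$ with $F+A$ maximal monotone. In all these results, $\mathcal T$ is monotone.

Several works go beyond this. Dao and Phan [10] offset weak monotonicity of one operator by strong monotonicity of the other. Rockafellar [22] restores monotonicity by penalizing a linear constraint, and [14] extends that approach. Semimonotone and comonotone composite problems are treated in [1,20]. For the Chambolle–Pock method, Evens, Latafat and Patrinos [13] need only a zero $w^*$ and a suitable matrix $V$ such that

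$$\langle \tau,w-w^*\rangle\ge\langle \tau,V\tau\rangle\qquad\text{for all }(w,\tau)\in\mathcal T.\tag{5}$$

In decentralized minimization, nonconvex summands with a strongly convex sum can be handled by repeated consensus steps [26].

The natural hypothesis for (2), however, is that $S$ is monotone, and this does not imply (5). Take $\mathcal H_1=\mathcal H_2=\mathcal G=\mathbb R$ and

$$F(x)=(x_1,-x_2),\quad A=0,\quad Qx=x_1-x_2,\quad q=0,\quad B=N_{\{0\}},$$

where $N_C$ is the normal cone operator of $C$. Then $F$ is monotone on the feasible line $x_1=x_2$, so $S$ is monotone. For any zero $w^*$ of $\mathcal T$ and $w=w^*+(1,1+h,-1)$, we have

$$\mathcal Tw=(0,-h,h),\qquad\langle\mathcal Tw,w-w^*\rangle=-2h-h^2.$$

Letting $h\downarrow0$ shows that (5) fails for every $V$.

Our aim is to solve (1) when $S$ is monotone and has a zero, with no monotonicity assumption on $F_i$, $F+A$ or $\mathcal T$. We obtain the following results.

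- Under a standard qualification condition, if $F$ is Lipschitz continuous on bounded sets, a fully split method converges strongly to the solution nearest to its starting point. Its residual after $K$ steps is $O(K^{-1/2}\log^{10}K)$ (Theorem 3.1(a)).
- If, in addition, $F$ is monotone on the feasible set, a different steplength gives $O(K^{-1}\log^7K)$ (Theorem 3.1(b)). This matches, up to logarithms, the worst-case lower bound for monotone affine equations [27].
- Under the same qualification condition, if $F$ is uniformly continuous on bounded sets, a second method converges strongly, provided its inner iteration counts are matched to the modulus of $F$ (Theorem 4.1).
- When $F+A$ is monotone, as in [3,12], neither the qualification condition nor the modulus is needed (Corollary 4.1). In general, deterministic methods of linear-span type need both (Theorem 5.1).

We know of no earlier fully split method for (1) with a convergence guarantee in this generality.

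Section 2 describes the methods, and Sections 3 and 4 analyze them. Section 5 proves the impossibility result, Section 6 gives an application, and Section 7 concludes. Auxiliary results are proved in Appendix A.

We identify an operator with its graph. For a pair of objects $z,z'$, we write $\delta z=z-z'$. The letter $C$ denotes a constant that may change from line to line.

## 2. Methods

Let $\Omega$ be the closure of $\operatorname{dom}A$, which is convex. We work under the following assumption.

**Assumption 2.1.**

(i) Each $A_i$ and $B$ is maximal monotone, and $\|Q\|\le\chi$ for a known $\chi>0$.

(ii) $F:\Omega\to\mathcal H$ is uniformly continuous on bounded sets.

(iii) $S$ is monotone, and $X:=S^{-1}(0)$ is nonempty.

(iv) The convex cone $\mathcal V$ generated by $\operatorname{dom}B-Q(\operatorname{dom}A)+q$ is a closed linear subspace of $\mathcal G$.

Item (iv) is the usual qualification condition; see [4,19]. It holds if $Qx-q\in\operatorname{int}\operatorname{dom}B$ for some $x\in\operatorname{dom}A$. In finite dimensions, it holds if $Qx-q\in\operatorname{ri}\operatorname{dom}B$ for some $x\in\operatorname{ri}\operatorname{dom}A$. By (ii) and the convexity of $\Omega$, the map $F$ is bounded on bounded sets. We call $\operatorname{dom}S$ the *feasible set*.

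A *quadruple* is a tuple $\zeta=(x,a,y,u)$ with $a\in A(x)$ and $u\in B(y)$. We associate with it

$$v=a+Q^*u,\qquad s=F(x)+v,\qquad r=y-Qx+q.\tag{6}$$

Thus $(s,r)\in\mathcal T(x,u)$ is its primal–dual residual, and $r\in\mathcal V$. For two quadruples, set

$$[\zeta,\zeta']:=\langle\delta x,\delta s\rangle+\langle\delta u,\delta r\rangle
=\langle\delta x,F(x)-F(x')\rangle+\langle\delta x,\delta a\rangle+\langle\delta y,\delta u\rangle.\tag{7}$$

The faster rate uses one more assumption.

**Assumption 2.2.** For every $\rho>0$ there is $\kappa\ge0$ such that

$$[\zeta,\zeta']\ge-\kappa(\|r\|+\|r'\|)(\|\delta x\|+\|\delta y\|)\tag{8}$$

whenever $x,x',y,y'$ have norm at most $\rho$.

This holds with $\kappa=0$ if $F+A$ is monotone. Under Assumption 2.1, it also holds if $F$ is Lipschitz continuous on bounded sets and monotone on the feasible set. Lemma A3 proves this and gives a more general criterion.

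Both methods use the primal–dual step of Condat [9] and Vũ [25]. Let $\alpha>0$ and $\beta=4\alpha\chi^2$. For $z=(x,u)\in\Omega\times\mathcal G$, define $T_\alpha z=(\bar x,\bar u)$ by

$$\begin{aligned}
&\bar x_i=(I+\alpha A_i)^{-1}\big(x_i-\alpha(F_i(x_i)+Q_i^*u)\big),\quad i=1,\dots,n,\\
&(\beta I+B^{-1})(\bar u)\ni\beta u+Q(2\bar x-x)-q.
\end{aligned}\tag{9}$$

The step produces the quadruple $\zeta=(\bar x,a,y,\bar u)$, where

$$a=\alpha^{-1}(x-\bar x)-F(x)-Q^*u,\qquad y=\beta(u-\bar u)+Q(2\bar x-x)-q.$$

Every zero of $\mathcal T$ is a fixed point of $T_\alpha$. Following [16], we use the Hilbert norm

$$\|(x,u)\|_\alpha^2=\|x\|^2-2\alpha\langle Qx,u\rangle+\alpha\beta\|u\|^2.$$

It satisfies

$$\tfrac12\big(\|x\|^2+4\alpha^2\chi^2\|u\|^2\big)\le\|(x,u)\|_\alpha^2\le\tfrac32\big(\|x\|^2+4\alpha^2\chi^2\|u\|^2\big).\tag{10}$$

We record three relations, valid for any map $F:\Omega\to\mathcal H$. Put $w=T_\alpha z$, $g=z-w$ and $f=F(x)-F(\bar x)$. By (6),

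$$\alpha(s+f)=x-\bar x-\alpha Q^*(u-\bar u),\qquad r=\beta(u-\bar u)-Q(x-\bar x).\tag{11}$$

Equivalently, $\langle g,(x',u')\rangle_\alpha=\alpha\langle s+f,x'\rangle+\alpha\langle r,u'\rangle$ for all $(x',u')$. Taking $u'=0$ or $x'=0$ gives

$$\alpha\|s+f\|\le\|g\|_\alpha,\qquad\|r\|\le2\chi\|g\|_\alpha,\qquad\|\delta r\|\le2\chi\|\delta g\|_\alpha,\tag{12}$$

where the last bound refers to two points $z,z'$. Expanding $\|\delta w+\delta g\|_\alpha^2$ and using (7), we also get

$$\begin{aligned}
\|\delta w\|_\alpha^2&=\|\delta z\|_\alpha^2-\|\delta g\|_\alpha^2-2\alpha[\zeta,\zeta']-2\alpha\langle\delta f,\delta\bar x\rangle\\
&\le\|\delta z\|_\alpha^2-\|\delta g\|_\alpha^2-2\alpha\langle F(x)-F(x'),\delta\bar x\rangle.
\end{aligned}\tag{13}$$

### 2.1. $F_i$ is Lipschitz continuous

**Algorithm 2.1.**

**Step 0.** Choose $x^0\in\Omega$ and positive steplengths $\alpha_m$. Set $w^0=(x^0,0)$ and $m:=2$.

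**Step 1.** Set $N=2^m$ and $T=T_{\alpha_m}$. Let $c_l=2^{-l-1}$ for $0\le l<m$, and let $c_m=2^{-m}$. Set $Y_l^1=0$ for $0\le l\le m$. For $k=1,\dots,N$, compute

$$z^k=w^0+\frac1k\sum_{l=0}^mc_lY_l^k,\qquad w^k=Tz^k,\qquad Y_l^{k+1}=(1-2^{-l})Y_l^k+2^{-l}k(w^k-w^0).\tag{14}$$

**Step 2.** Output the quadruple produced at $k=N$. Denote its primal point by $x^{(m)}$ and its residual by $(s^{(m)},r^{(m)})$. Set $m:=m+1$ and go to Step 1.

Each step uses one value of each $F_i$ and one resolvent of each $A_i$ and of $B^{-1}$. Round $m$ stores $O(m)$ vectors. By its end, fewer than $2^{m+1}$ steps have been made in total.

### 2.2. $F_i$ is uniformly continuous

**Algorithm 2.2.**

**Step 0.** Choose $x^0\in\Omega$ and positive integers $\nu_m$. Set $m:=2$.

**Step 1.** Set $\varepsilon=1/m$, $\lambda=1/m^2$, $\alpha=\lambda/2$ and $p^0=x^0$. For $j=0,\dots,m^4-1$, compute

$$c^j=p^j-\lambda\big(F(p^j)+\varepsilon(p^j-x^0)\big).$$

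Starting from $(p^j,0)$, apply the step (9) $\nu_m$ times, with $F$ replaced by $x\mapsto(x-c^j)/\lambda$. Let $p^{j+1}$ be the mean of the $\nu_m$ primal points obtained. If $B=0$, set $p^{j+1}=(I+\lambda A)^{-1}c^j$ instead.

**Step 2.** Output $x^{(m)}=p^{m^4}$. Set $m:=m+1$ and go to Step 1.

The outer recursion is an inexact forward–backward form of iterative Tikhonov regularization, which goes back to Bruck [6].

## 3. Strong convergence in the Lipschitz continuity case

We first study (14) for a map that is nonexpansive up to a small multiple of its own residual. The recursion is a Mann iteration [18] with a Halpern anchor [15]. Regularization at geometrically spaced scales appears in [2], recursive bounds on distances between iterates in [5], and a related residual-dependent expansion condition in [11]. We use the following lemma only as a tool, and prove it in the form needed.

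**Lemma 3.1.** *Let $W$ be a convex subset of a Hilbert space and let $T:W\to W$. Let $w^0,w^*\in W$ satisfy $Tw^*=w^*$ and $\|w^0-w^*\|\le R$. Let $m\ge2$, $N=2^m$ and $0\le\sigma\le10^{-3}m^{-3}$. Suppose that*

$$\|Tz-Tz'\|\le\|z-z'\|+\sigma\big(\|z-Tz\|+\|z'-Tz'\|+R/N\big)\tag{15}$$

*on $U=\{z\in W:\|z-w^*\|\le2R\}$. Then the points generated by (14) have the following properties.*

*(a) For $1\le k\le N$, we have $z^k\in U$ and $k\|z^k-w^k\|\le120m^3R$.*

*(b) If $0\le D\le R$ and $\|z^k-w^0\|\ge D$ for $N/m<k\le N$, then*

$$\|w^N-w^*\|^2\le R^2-D^2+(1500\sigma m^3+4/m)R^2.$$

**Proof.** Translate so that $w^0=0$, and put $w^j=0$ for $j<0$. Let $\pi_l(t)=2^{-l}(1-2^{-l})^{t-1}$ for $t\ge1$, with $0^0=1$. This is a probability distribution with mean $2^l$. Put $\pi=\sum_lc_l\pi_l$, and note that

$$\sum_lc_l=1,\qquad\sum_lc_l2^l=m/2+1\le m.$$

Solving (14) gives

$$Y_l^k=\sum_{t\ge1}\pi_l(t)(k-t)_+w^{k-t},\qquad kz^k=b_kw^0+\sum_{t<k}\pi(t)(k-t)w^{k-t},\tag{16}$$

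where $b_k=\sum_t\pi(t)\min\{t,k\}\ge1$. In particular, $z^k$ is a convex combination of $w^0,\dots,w^{k-1}$.

(a) We have $z^1=w^0\in U$. Suppose that $z^1,\dots,z^K\in U$ for some $K\le N$, and set

$$\Gamma=\max_{k\le K}k\|z^k-w^k\|,\qquad e=\sigma(3\Gamma+R),\qquad\rho=2R+e.$$

By (15),

$$\|w^k-w^*\|\le\|z^k-w^*\|+e/k\qquad(1\le k\le K).\tag{17}$$

Since $b_k\ge1$, induction using (16) and (17) gives $\|w^k-w^*\|\le R+e$. Hence $\|w^k\|\le\rho$ for $k\le K$.

Define

$$\psi(h)=h+\sum_{i=0}^m\min\{h,2^i\},\qquad\Lambda=24m\rho.$$

The function $\psi$ is concave, and $h\le\psi(h)\le(m+2)h$. We claim that

$$k\|w^k-w^{k-h}\|\le\Lambda\psi(h)\qquad(1\le k\le K,\ h\ge1).\tag{18}$$

If (18) holds at an index $i$, then $\|iw^i-(i-t)_+w^{i-t}\|\le\Lambda\psi(t)+t\rho$ for every $t\ge1$. Jensen's inequality then gives

$$\|iw^i-Y_l^i\|\le\Lambda\psi(2^l)+2^l\rho.\tag{19}$$

We prove (18) by induction on $k$. If $h>k/2$, its left side is at most $4\rho h\le\Lambda\psi(h)$. So let $h\le k/2$ and $j=k-h$. Write

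$$k(z^k-z^j)=\sum_lc_l\Delta_l,\qquad\Delta_l=Y_l^k-\frac kjY_l^j.$$

From (16),

$$\Delta_l=\sum_{t<k}\pi_l(t)(k-t)(w^{k-t}-w^{j-t})+\sum_{t<j}\pi_l(t)\frac{th}{j}w^{j-t}.$$

Since $h\le j$, the induction hypothesis yields $\|\Delta_l\|\le\Lambda\psi(h)+2^l\rho$ for every $l$.

One index admits a better estimate. Choose $l\in\{1,\dots,m\}$ with $h\le2^{l-1}<2h$. We have $Y_l^{i+1}-Y_l^i=2^{-l}(iw^i-Y_l^i)$ and $\|Y_l^j\|\le j\rho$. Applying (19) for $j\le i<k$, we obtain

$$\|\Delta_l\|\le\Lambda h2^{-l}\psi(2^l)+2h\rho\le\Lambda\psi(h)-\Lambda h/2+2^l\rho.$$

For the second inequality, compare $h2^{-l}\psi(2^l)$ with $\psi(h)$ term by term. No term is larger, and the term $i=l-1$ is smaller by $h/2$.

For this index, $c_l>1/(8h)$. Summing over all indices therefore gives

$$k\|z^k-z^j\|\le\Lambda\psi(h)-\Lambda/16+m\rho.$$

As $k\le2j$, (15) gives $k\|w^k-w^j\|\le k\|z^k-z^j\|+e$. Moreover, $m\rho+e\le\frac32m\rho=\Lambda/16$. This proves (18).

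Now (19) holds for all $i\le K$. Averaging it with the weights $c_l$ yields

$$\Gamma\le m\big(\Lambda(m+2)+\rho\big)\le49m^3\big(2R+\sigma(3\Gamma+R)\big).$$

Because $\sigma m^3\le10^{-3}$, it follows that $\Gamma\le120m^3R$ and $e\le361\sigma m^3R\le R$. Thus $w^1,\dots,w^K\in U$, and so $z^{K+1}\in U$ if $K<N$. Induction on $K$ proves (a).

(b) Take $K=N$ above. Put $a_k=\|w^k-w^*\|^2$ and $\mu=R^2-D^2+4Re\ge0$. By (17), $a_k\le\|z^k-w^*\|^2+4Re/k$. Every convex combination $z=\sum_j\lambda_jw^j$ satisfies

$$\|z-w^*\|^2=\sum_j\lambda_j\|w^j-w^*\|^2-\sum_j\lambda_j\|w^j-z\|^2.$$

Apply this to (16), keeping only $j=0$ in the last sum. For $k>N/m$, we get

$$ka_k\le\sum_{t<k}\pi(t)(k-t)a_{k-t}+b_k\mu.$$

For $k\le N/m$, we have $ka_k\le4R^2N/m$. Induction now gives $ka_k\le k\mu+4R^2N/m$ for all $k\le N$. Take $k=N$. □

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $F$ be Lipschitz continuous on bounded subsets of $\Omega$. In each of the following cases, the outputs $x^{(m)}$ of Algorithm 2.1 converge strongly to $P_X(x^0)$, and $\|r^{(m)}\|=O(m^32^{-m})$.*

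*(a) $\alpha_m=m^{-7}2^{-m/2}$. In this case $\|s^{(m)}\|=O(m^{10}2^{-m/2})$.*

*(b) Assumption 2.2 holds and $\alpha_m=m^{-4}$. In this case $\|s^{(m)}\|=O(m^72^{-m})$.*

**Proof.** By Lemma A2, $S$ is maximal monotone, so $X$ is closed and convex. Let $x^*=P_X(x^0)$, and let $w^*=(x^*,u^*)$ be a zero of $\mathcal T$. Put $R_0=\|x^0-x^*\|$ and fix $R>R_0$.

Write $\alpha=\alpha_m$ and $\theta=m^{-7/2}$, so that $\alpha\le\theta$ in both cases. Throughout the proof, $m$ is large and constants are independent of $m$. Since $\alpha\to0$, we have $\|w^0-w^*\|_\alpha\le R$. Let

$$U=\{z\in\Omega\times\mathcal G:\|z-w^*\|_\alpha\le2R\}.$$

*Step 1: bounds on $U$.* For $z=(x,u)\in U$, both $x$ and $F(x)$ are bounded. Applying (13) with $z'=w^*$ gives

$$\|w-w^*\|_\alpha^2\le4R^2+C\alpha\|w-w^*\|_\alpha.$$

By (10) and (12), the quantities $\bar x$, $\alpha\bar u$, $\|g\|_\alpha$, $r$ and $y$ are therefore bounded. Using the Lipschitz continuity of $F$ and (12) again, we obtain

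$$\|f\|+\|r\|\le C\|g\|_\alpha,\qquad\|s\|+|\langle\bar u,r\rangle|\le C\|g\|_\alpha/\alpha.\tag{20}$$

*Step 2: the loss of monotonicity.* Let $z,z'\in U$ and $\gamma=\|g\|_\alpha+\|g'\|_\alpha+R/N$. We claim that

$$\alpha[\zeta,\zeta']\ge-C\theta\gamma\big(\|\delta w\|_\alpha+\|\delta z\|_\alpha\big).\tag{21}$$

In case (b), (12) gives

$$\|\delta y\|\le\|\delta r\|+\chi\|\delta\bar x\|\le C\big(\|\delta w\|_\alpha+\|\delta z\|_\alpha\big).$$

So (21) follows from (8) and (20).

In case (a), put $t=\|\delta\bar x\|$ and $d=N^{-1/2}$, so that $\alpha=\theta^2d$. By (7), $[\zeta,\zeta']\ge-Ct^2$. This proves (21) when $\alpha t\le\theta\gamma$.

Suppose that $\alpha t>\theta\gamma$. Since $t\le C$ and $\gamma\ge Rd^2$, we have

$$\gamma\le C\theta d,\qquad\gamma/\alpha\le C/\theta,\qquad d\le\theta t/R.\tag{22}$$

Set $\eta=\max\{2\chi,1/R\}\gamma$. For large $m$,

$$\max\{\|r\|,\|r'\|\}\le\eta\le d\le\sqrt\eta.$$

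By (20) and (22), Lemma A1(c) applies to both quadruples with $E=C/\theta$. Using also the Lipschitz continuity of $F$ and $d\le\eta/d$, we obtain $(\tilde x,\tilde s)\in S$ with

$$\|\bar x-\tilde x\|\le Cd,\qquad\|s-\tilde s\|\le CE\eta/d\le C\theta\gamma/\alpha.$$

The same holds for $\zeta'$. Since $S$ is monotone,

$$\begin{aligned}
\langle\delta\bar x,\delta s\rangle
&=\langle\delta\tilde x,\delta\tilde s\rangle+\langle\delta\bar x-\delta\tilde x,\delta s\rangle+\langle\delta\tilde x,\delta s-\delta\tilde s\rangle\\
&\ge-C\big(d+\theta(t+d)\big)\gamma/\alpha.
\end{aligned}$$

Furthermore, $\delta r\in\mathcal V$, so Lemma A1(a) gives

$$|\langle\delta\bar u,\delta r\rangle|\le CE\eta\le Cd\theta\gamma/\alpha.$$

Since $d\le\theta t/R$, these estimates yield $\alpha[\zeta,\zeta']\ge-C\theta\gamma t$. This proves (21).

*Step 3: the rates.* From (13), (20) and (21),

$$\|\delta w\|_\alpha^2-\|\delta z\|_\alpha^2\le C\theta\gamma\big(\|\delta w\|_\alpha+\|\delta z\|_\alpha\big).$$

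Thus $T_\alpha$ satisfies (15) in the norm $\|\cdot\|_\alpha$, with $\sigma=C\theta$. Since $\sigma m^3\to0$, Lemma 3.1(a) gives $z^k\in U$ and

$$\|z^k-w^k\|_\alpha\le120m^3R/k.\tag{23}$$

Taking $k=N$ and using (20) proves the stated rates.

*Step 4: strong convergence.* Fix $D\in[0,R_0)$, or take $D=0$ if $R_0=0$. We show that, for large $m$,

$$\|z^k-w^0\|_\alpha\ge D\qquad(N/m<k\le N).\tag{24}$$

Otherwise $D>0$, and there are pairs $(m,k)$ violating (24) with $m\to\infty$. Along these pairs, (23) gives $\|g\|_\alpha/\alpha\le Cm^4/(\alpha N)\to0$. By (20), the quantities $s$, $r$ and $\langle\bar u,r\rangle$ tend to zero.

All dual iterates lie in $\mathcal V$. This follows by induction from (11), because $Q(\Omega-\Omega)\subseteq\mathcal V$ and the dual starting point is zero. Hence Lemma A1(a) shows that $\bar u$ is bounded along the chosen pairs. Consequently,

$$\|z^k-w^0\|_\alpha-\|\bar x-x^0\|\to0.$$

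Apply Lemma A1(c) with bounded $E$, with $\eta=\|r\|+1/m$, and with $d=\sqrt\eta$. We obtain $(\tilde x,\tilde s)\in S$ with $\tilde x-\bar x\to0$ and $\tilde s\to0$. By maximality of $S$, a weak cluster point of these bounded points $\tilde x$ belongs to $X$. Its distance from $x^0$ is at most $D<R_0$, a contradiction.

Thus (24) holds. Lemma 3.1(b) and (10) give

$$\limsup_{m\to\infty}\|x^{(m)}-x^*\|^2\le2(R^2-D^2).$$

The algorithm does not depend on $R$ or $D$, so we may let both tend to $R_0$. □

**Remark 3.1.** The steplengths use neither a Lipschitz constant nor $\kappa$. These quantities affect the constants in the rates and the round from which the estimates apply.

**Remark 3.2.** With $c_0=1$ and all other weights zero, (14) becomes Halpern's iteration, for which Lemma 3.1 is false. The map $Tz=(1+\sigma)\mathrm iz$ on $\mathbb C$ satisfies (15). Its Halpern iterates $z^k=k^{-1}\sum_{j<k}T^jw^0$ grow exponentially if $\sigma>0$ and $w^0\ne0$.

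## 4. Strong convergence in the uniform continuity case

Define

$$\omega_\rho(t)=\sup\{\|F(x)-F(x')\|:x,x'\in\Omega,\ \|x\|,\|x'\|\le\rho,\ \|x-x'\|\le t\}.$$

Since $\Omega$ is convex, $\omega_\rho(Ct)\le(C+1)\omega_\rho(t)$.

**Theorem 4.1.** *Let Assumption 2.1 hold. Suppose that either $B=0$, or*

$$m^3\nu_m^{-1/2}+m\,\omega_\rho(\nu_m^{-1/2})\to0\qquad\text{for every }\rho\ge\|x^0\|.\tag{25}$$

*Then the outputs $x^{(m)}$ of Algorithm 2.2 converge strongly to $P_X(x^0)$.*

A sequence satisfying (25) always exists: for large $m$, choose $\nu_m\ge m^8$ with $\omega_m(\nu_m^{-1/2})\le m^{-2}$. The single choice $\nu_m=2^m$ works for every $F$ that is Hölder continuous on bounded sets.

**Proof.** By Lemma A2, $x_\varepsilon=(I+\varepsilon^{-1}S)^{-1}x^0$ is well defined. Put $R_0=\operatorname{dist}(x^0,X)$. By fact (F4) in Appendix A, $\|x_\varepsilon-x^0\|\le R_0$ and $x_\varepsilon\to P_X(x^0)$.

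We prove by induction on $j$ that $\|p^j-x_\varepsilon\|\le R_0+1$ when $m$ is large. Assume this up to the index $j$. Write $p=p^j$ and $\hat p=(I+\lambda M)^{-1}c^j$. Then $c^j$ and $\hat p$ are bounded, uniformly in $m$ and $j$.

*The inner iteration.* By Lemma A1(a) and (b), the pair $(\hat p,(c^j-\hat p)/\lambda)\in M$ has a multiplier $\hat u$ with $\|\hat u\|\le C/\lambda$. The point $\hat w=(\hat p,\hat u)$ is fixed by the inner step, and $\|(p,0)-\hat w\|_\alpha\le C$.

Let $w^k$ be the inner iterates, with primal parts $\xi^k$. Since $2\alpha/\lambda=1$, (13) and (10) give

$$\begin{aligned}
\|w^{k+1}-\hat w\|_\alpha^2
&\le\|w^k-\hat w\|_\alpha^2-\|w^k-w^{k+1}\|_\alpha^2-\langle\xi^k-\hat p,\xi^{k+1}-\hat p\rangle\\
&\le\|w^k-\hat w\|_\alpha^2-\tfrac12\|\xi^{k+1}-\hat p\|^2.
\end{aligned}$$

Summation and convexity yield

$$p^{j+1}\in\Omega,\qquad\|p^{j+1}-\hat p\|\le Ce_m,\tag{26}$$

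where $e_m=\nu_m^{-1/2}$. If $B=0$, then (26) holds with $e_m=0$.

*The outer iteration.* Since $\varepsilon(x^0-x_\varepsilon)\in S(x_\varepsilon)$, monotonicity of $S$ gives

$$\big\langle\lambda^{-1}(p-\hat p)+F(\hat p)-F(p)-\varepsilon(p-x_\varepsilon),\ \hat p-x_\varepsilon\big\rangle\ge0.$$

Define $\Psi(x)=\|x-x_\varepsilon\|^2-2\lambda\langle F(x),x-x_\varepsilon\rangle$. Multiplying the last inequality by $2\lambda$ and rearranging, we get

$$\begin{aligned}
\Psi(\hat p)&\le\Psi(p)-2\lambda\varepsilon\|p-x_\varepsilon\|^2-\|p-\hat p\|^2+2\lambda\langle F(p)+\varepsilon(p-x_\varepsilon),p-\hat p\rangle\\
&\le(1-2\lambda\varepsilon)\Psi(p)+C\lambda^2.
\end{aligned}$$

The second line uses Young's inequality and the bound $|\Psi(x)-\|x-x_\varepsilon\|^2|\le C\lambda$ on bounded sets.

By (26), there is a fixed $\rho$ such that $\Psi(p^{j+1})\le\Psi(\hat p)+C(e_m+\lambda\omega_\rho(e_m))$. Therefore

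$$\Psi(p^{j+1})\le(1-2\lambda\varepsilon)\Psi(p^j)+2\lambda\varepsilon\vartheta_m,\qquad
\vartheta_m=C\big(m^{-1}+m^3e_m+m\,\omega_\rho(e_m)\big).$$

By hypothesis, $\vartheta_m\to0$. Iterating gives

$$\|p^{j+1}-x_\varepsilon\|^2\le(1-2m^{-3})^{j+1}R_0^2+\vartheta_m+C\lambda.$$

For large $m$, this closes the induction. At $j+1=m^4$, it shows that $x^{(m)}-x_\varepsilon\to0$. □

The next result shows that the problems of [12] are covered.

**Corollary 4.1.** *Let Assumption 2.1(i) and (ii) hold. Suppose that $F+A$ is monotone and that (4) has a solution. Regard (4) as an instance of (2) on $\mathcal H\times\mathcal G$, with its two summands as the first and second operators and with zero third operator.*

*Then the outputs of Algorithm 2.2 converge strongly to the solution of (4) nearest to the starting point. If $F$ is Lipschitz continuous on bounded sets, the same holds for Algorithm 2.1 with $\alpha_m=m^{-4}$, and the residual is $O(m^72^{-m})$.*

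**Proof.** The sum in the new instance is $\mathcal T$, which is monotone. The new third operator has full domain, so Assumption 2.1(iv) holds for the new instance. Assumption 2.2 holds with $\kappa=0$. Apply Theorem 4.1 in the case of a zero third operator, and Theorem 3.1(b). □

For monotone Lipschitz data, residual bounds without logarithms are already known [8,27]. The purpose of the corollary is to show that the qualification condition excludes none of the earlier problems.

## 5. Necessity of the additional requirements

Take $n=1$, $\mathcal H=\mathbb R\times\ell^2$ and $\mathcal G=\ell^2$, and write $x=(t,\xi)$. Fix

$$A=N_{[-1,1]\times\ell^2},\qquad B=N_{\{0\}},\qquad q=(1,0,0,\dots),\qquad\chi=2.$$

Consider a deterministic method that knows these data and learns about $F$ and $Q$ by evaluating $F$, $Q$ and $Q^*$. It produces each iterate after finitely many evaluations. We call it *finitely supported* if its queries have finite support as long as all earlier answers do.

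This class contains the methods of linear-span type. These start from zero and form their queries from $q$ and earlier answers by linear combinations and resolvents of $A$ and $B$. The coefficients may be chosen by any adaptive rule.

**Theorem 5.1.** *For each of the following classes, no finitely supported method converges weakly to a solution on every problem in the class.*

*(a) Assumption 2.1(i)–(iii) holds, and $F$ is $1$-Lipschitz and monotone on the feasible set.*

*(b) Assumption 2.1 holds, and $F$ is uniformly continuous and monotone on the feasible set.*

**Proof.** Let $p\in\ell^2$ satisfy $p_1=1$ and $0<p_i\le1$ for all $i$. In case (a), use

$$Q(t,\xi)=(\xi_1,\ p_1\xi_2-p_2\xi_1,\ p_2\xi_3-p_3\xi_2,\dots).$$

In case (b), fix $p_i=2^{1-i}$ and use

$$Q(t,\xi)=(\xi_1,\ \xi_2-\xi_1/2,\ \xi_3-\xi_2/2,\dots).$$

The latter operator is onto, so Assumption 2.1(iv) holds in case (b). In both cases, $\|Q\|\le2$ and the feasible set is $[-1,1]\times\{p\}$.

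Let $F(t,\xi)=(\phi(\xi),0)$. This map is constant on the feasible set, so $S$ is monotone. If $\phi(p)\ne0$, the unique solution is $(-\operatorname{sign}\phi(p),p)$. If $\phi(p)=0$, every feasible point is a solution. Finitely supported queries always receive finitely supported answers.

Suppose that a method converges on the whole class. Put $\epsilon_j=(-8)^{-j}$. We construct problems $(\phi_j,p^j)$ in the class with $\phi_j(p^j)=\epsilon_j$. Start with $\phi_1\equiv\epsilon_1$, $p^1_i=2^{1-i}$, $k_0=0$ and $i_0=1$.

Given problem $j$, choose $k_j>k_{j-1}$ such that the first coordinate of iterate $k_j$ is within $1/2$ of $(-1)^{j+1}$. Choose $i_j>i_{j-1}$ so large that the $\ell^2$ parts of all queries made by then vanish from coordinate $i_j-1$ onward.

In case (a), obtain $p^{j+1}$ from $p^j$ by setting coordinate $i_j$ equal to $2^{-j}$. In case (b), let $p^{j+1}=p^j$. Define

$$\phi_{j+1}(\xi)=\phi_j(\xi)+(\epsilon_{j+1}-\epsilon_j)\min\big\{|\xi_{i_j}|/p^{j+1}_{i_j},\,1\big\}.$$

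Since $\phi_j$ does not depend on coordinate $i_j$, we have $\phi_{j+1}(p^{j+1})=\epsilon_{j+1}$. Each $\phi_j$ is Lipschitz continuous. In case (a), its constant is at most

$$\sum_{j\ge1}2^j|\epsilon_{j+1}-\epsilon_j|=3/8.$$

The points $p^j$ converge in $\ell^2$ to an admissible $p^\infty$. The functions $\phi_j$ converge uniformly to a function $\phi_\infty$ with $\phi_\infty(p^\infty)=0$. This function is uniformly continuous, and it is $1$-Lipschitz in case (a). Hence the limit problem belongs to the class.

By the choice of $i_j$, the limit problem gives the same answers as problem $j$ up to iterate $k_j$. On the limit problem, the first coordinate of iterate $k_j$ is therefore within $1/2$ of $(-1)^{j+1}$ for every $j$. This contradicts weak convergence. □

Part (a) shows that the qualification condition cannot be dropped from Theorem 3.1 or Theorem 4.1. Part (b) shows that, within this class of methods, no back-tracking rule can replace prior information on the modulus in Theorem 4.1.

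## 6. Application to separable minimization

Consider

$$\text{minimize}\quad\sum_{i=1}^n(f_i+g_i)(x_i)\qquad\text{subject to}\quad\sum_{i=1}^nQ_ix_i-q\in\mathcal X.$$

Here $g_i$ is closed, proper and convex, $\mathcal X$ is nonempty, closed and convex, and $\nabla f_i$ is Lipschitz continuous on bounded sets. The functions $f_i$ may be nonconvex. Take $F_i=\nabla f_i$, $A_i=\partial g_i$ and $B=N_{\mathcal X}$. Suppose that Assumption 2.1(iv) holds and that a Karush–Kuhn–Tucker pair exists.

If the objective is convex on the constraint set, then $S$ is contained in the subdifferential of the constrained objective. Hence $S$ is monotone and its zeros are global minimizers. Theorem 3.1(a) gives strong convergence to a minimizer, with residual $O(K^{-1/2}\log^{10}K)$ after $K$ steps.

If $\sum_if_i$ is itself convex on the constraint set, then Lemma A3 and Theorem 3.1(b) give the residual $O(K^{-1}\log^7K)$. Neither conclusion requires strong convexity or a projection onto the constraint set.

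## 7. Conclusions

Under a standard qualification condition, monotonicity of the individual operators $F_i$ can be replaced by monotonicity of the sum $S$. The resulting methods are fully split and converge strongly, provided that, in the uniformly continuous case, the inner iteration counts are matched to the modulus. Both additional requirements are unavoidable for finitely supported methods, and both disappear when $F+A$ is monotone.

These results concern Algorithms 2.1 and 2.2 of this article, not the algorithms of [12]. We have not optimized the logarithmic factors or tested the methods numerically. It remains open whether the exponent $1/2$ in Theorem 3.1(a) can be improved without Assumption 2.2.

## Appendix A

We use the following standard facts [4].

- **(F1)** A monotone operator $P$ is maximal if and only if $I+P$ is onto. Its resolvents are then nonexpansive, and the closure of its domain is convex.
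- **(F2)** The graph of a maximal monotone operator is sequentially closed under weak convergence of the arguments and strong convergence of the values.
- **(F3)** Adding a bounded monotone linear operator preserves maximal monotonicity. A strongly monotone maximal monotone operator is onto.
- **(F4)** Let $P$ be maximal monotone with nonempty zero set $Z$. Then $(I+\varepsilon^{-1}P)^{-1}x$ lies within $\operatorname{dist}(x,Z)$ of $x$, and it converges strongly to the projection of $x$ onto $Z$ as $\varepsilon\downarrow0$.

The maximality in part (b) of the next lemma is known [19]. Part (c) combines a Brøndsted–Rockafellar estimate [7] with an error bound of Robinson's type [21]. We include the proof because the dependence on $E$ is needed in Section 3. The use of the uniform boundedness principle to control multipliers is classical; compare [23].

**Lemma A1.** *Let Assumption 2.1 hold and let $\rho>0$. There is a constant $C$ for which the following statements hold.*

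*(a) Every quadruple with $\|x\|,\|r\|\le\rho$ satisfies*

$$\|P_{\mathcal V}u\|\le C\big(1+\|v\|+\max\{\langle u,r\rangle,0\}\big).$$

*(b) $M$ is maximal monotone. Every $(x,v)\in M$ comes from a quadruple with $r=0$ and $u\in\mathcal V$.*

*(c) Let $\zeta$ be a quadruple with $\|x\|\le\rho$. Suppose that $\eta>0$ and*

$$\|r\|\le\eta\le d\le\sqrt\eta,\qquad E\ge1+\|v\|+|\langle u,r\rangle|.$$

*Then there is $(\tilde x,\tilde v)\in M$ with $\|x-\tilde x\|\le Cd$ and $\|v-\tilde v\|\le CE\eta/d$.*

**Proof.** Monotonicity of $A$ and $B$ gives

$$\langle\delta x,\delta v\rangle+\langle\delta u,\delta r\rangle\ge0.\tag{A.1}$$

By Assumption 2.1(iii), we can fix a quadruple $\zeta^\circ$ with $r^\circ=0$.

(a) For each fixed $\zeta'$, (A.1) implies

$$\langle u,r'\rangle\le\langle u,r\rangle+\langle\delta x,\delta v\rangle-\langle u',\delta r\rangle\le C_{\zeta'}\big(1+\|v\|+\max\{\langle u,r\rangle,0\}\big).$$

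Divide $P_{\mathcal V}u$ by the expression in parentheses. Every element of $\mathcal V=-\mathcal V$ is a nonnegative combination of vectors $r'$. The normalized vectors thus form a weakly bounded subset of $\mathcal V$. The uniform boundedness principle proves (a).

(b) By (A.1), $M$ is monotone. By (F3), the operator

$$(x,u)\mapsto\big(A(x)+Q^*u,\ B^{-1}(u)-Qx+q\big)$$

is maximal monotone. Fix $c\in\mathcal H$. For each $\mu\in(0,1]$, (F3) gives a quadruple with $x_\mu+v_\mu=c$ and $r_\mu=-\mu u_\mu$.

Comparison with $\zeta^\circ$ in (A.1) shows that $x_\mu$ and $\sqrt\mu\,u_\mu$ are bounded. We have $u_\mu\in\mathcal V$ and $\langle u_\mu,r_\mu\rangle\le0$, so $u_\mu$ is bounded by (a). Using (A.1) again,

$$\|x_\mu-x_{\mu'}\|^2\le\langle u_\mu-u_{\mu'},r_\mu-r_{\mu'}\rangle\to0\qquad(\mu,\mu'\to0).$$

Thus $x_\mu\to x$ and $(v_\mu,r_\mu)\to(c-x,0)$ for some $x$. Passing to a weak cluster point of $u_\mu$ and using (F2), we get $c-x\in M(x)$. Hence $M$ is maximal by (F1).

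The space $\mathcal V$ contains $\operatorname{dom}B-\operatorname{dom}B$ and $Q(\operatorname{dom}A-\operatorname{dom}A)$. For $h\in\mathcal V^\perp$, maximality of $A$ and $B$ therefore gives $a+Q^*h\in A(x)$ and $u-h\in B(y)$. So $u$ can be replaced by $P_{\mathcal V}u$ without changing $v$.

(c) Put $\lambda=d^2/(E\eta)\le1/E$, and define

$$\tilde x=(I+\lambda M)^{-1}(x+\lambda v),\qquad\tilde v=v+(x-\tilde x)/\lambda,\qquad D=\|x-\tilde x\|.$$

Nonexpansiveness gives $\|\tilde x-x^\circ\|\le\|x-x^\circ\|+\lambda\|v-v^\circ\|\le C$. Let $\tilde u$ be a multiplier of $(\tilde x,\tilde v)$. Since $\|r\|\le\eta\le1$, part (a) yields

$$\|P_{\mathcal V}(u-\tilde u)\|\le C(E+D/\lambda).$$

As $r\in\mathcal V$, (A.1) now gives

$$D^2\le\lambda\langle u-\tilde u,r\rangle\le C(\lambda E\eta+\eta D)\le C(d^2+dD).$$

Hence $D\le Cd$ and $\|v-\tilde v\|=D/\lambda\le CE\eta/d$. □

**Lemma A2.** *Under Assumption 2.1, $S$ is maximal monotone.*

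**Proof.** Extend $F$ to $\mathcal H$ as $F\circ P_\Omega$. Let $(x,s)$ be monotonically related to $S$. For $0<\lambda\le1$, put

$$x_\lambda=(I+\lambda M)^{-1}\big(x-\lambda(F(x)-s)\big),\qquad v_\lambda=(x-x_\lambda)/\lambda+s-F(x)\in M(x_\lambda).$$

The inequality $\langle F(x_\lambda)+v_\lambda-s,x_\lambda-x\rangle\ge0$ implies

$$\|x-x_\lambda\|/\lambda\le\|F(x_\lambda)-F(x)\|.$$

The points $x_\lambda$ are bounded, so the right side is bounded and $x_\lambda\to x$ as $\lambda\downarrow0$. By continuity, the right side then tends to zero. Thus $v_\lambda\to s-F(x)$, and (F2) gives $s\in S(x)$. □

**Lemma A3.** *Let Assumption 2.1 hold. Let $F$, $A_0:\Omega\to\mathcal H$ and $B_0:\mathcal G\to\mathcal G$ be Lipschitz continuous on bounded sets. Suppose that $A-A_0$ and $B-B_0$ are monotone, and that $F+A_0+Q^*B_0(Q\,\cdot-q)$ is monotone on the feasible set. Then Assumption 2.2 holds.*

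*In particular, one may take $A_0=0$ and $B_0=0$ if $F$ is monotone on the feasible set.*

**Proof.** Write $\xi=(x,y)$ and $\Phi(\xi)=(F(x)+A_0(x),B_0(y))$. By (7),

$$[\zeta,\zeta']\ge\langle\delta\xi,\Phi(\xi)-\Phi(\xi')\rangle.$$

The set $\mathcal K=\{(x,Qx-q):x\in\overline{\operatorname{dom}M}\}$ is closed and convex, and $\Phi$ is monotone on it. Let $p=P_{\mathcal K}\xi$ and $p'=P_{\mathcal K}\xi'$.

For bounded $\xi$, we have $\|\xi-p\|\le C\|r\|$. This is trivial if $r=0$, and it follows from boundedness if $\|r\|>1$. Otherwise it follows from Lemma A1(c) with $d=\eta=\|r\|$, whose constant does not depend on $E$. Now

$$\begin{aligned}
\langle\delta\xi,\Phi(\xi)-\Phi(\xi')\rangle={}&\langle\delta p,\Phi(p)-\Phi(p')\rangle+\langle\delta\xi-\delta p,\Phi(p)-\Phi(p')\rangle\\
&+\langle\delta\xi,\Phi(\xi)-\Phi(p)-\Phi(\xi')+\Phi(p')\rangle.
\end{aligned}$$

The first term is nonnegative. Since $\|\delta p\|\le\|\delta\xi\|$, each of the other two is at least $-C(\|r\|+\|r'\|)\|\delta\xi\|$. This proves (8). □
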